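\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}
\title{\LARGE\bf A Short Proof of Fast Enumerative\\ Encoding and Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\it Summary.} Let $S$ be a set of words of length $n$. Suppose that a
program supplies the conditional frequencies of letters in $S$, and their
cumulative sums, as fractions. Ryabko's theorem says that if the
denominators and the size of the alphabet are polynomial in $n$, then the
lexicographic rank of a word, and the word of a given rank, can be found in
$O(\log^3 n\log\log n)$ bit operations per letter, in addition to the time
spent by that program. We give a short proof of the theorem, for arbitrary
bounds on the denominators and the alphabet. The analysis of accumulated
rounding errors is replaced by one observation: a recursive call of the
decoder needs the help of its caller for at most one comparison. This also
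settles the case of near ties, which the original decoding rule leaves
undecided.

\section{Introduction}

To rank a word $x$ of a set $S\subset A^n$ is to count the words of $S$ that
precede it lexicographically. The rank is a code word of the least possible
fixed length, and Cover [2] expressed it through the numbers of words with
given prefixes. A direct use of his formula handles a long integer at every
letter. Ryabko [1] proposed a divide-and-conquer method whose cost per
letter is polylogarithmic for many families of words. His main result
consists of two theorems, one for encoding and one for decoding. The method
was later adapted to run-length-limited words [3] and to Dyck words [4]. A
recent code of Ryabko [5] avoids long integers altogether, but it allows
three redundant bits and does not compute the rank.

The difficult half of [1] is decoding. There an upper and a lower
approximation are carried through the recursion, and the rounding errors of
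all levels are expanded and summed. In this paper we prove both theorems by
a shorter argument. Our decoder carries one integer approximation, makes
only exact decisions, and is verified by induction from two lemmas of a few
lines each. We obtain the time bounds of [1] and a memory bound smaller by a
factor $\log n$. The only outside results used concern the cost of integer
arithmetic.

One convention has to be made explicit. In [1] the parameters $T$, $M$, $Q$
(time, memory, largest denominator) are introduced for the conditional
frequencies, but the algorithms and proofs treat their cumulative sums as
equally available and equally short. We include these sums in the
definitions, and $T$ is the total time for the fractions requested at one
position of the word. This changes nothing for the binary alphabet, and only
constant factors for any fixed alphabet. For growing alphabets some such
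convention is necessary; see the final remark.

The encoder below is that of [1], written as binary splitting [7] for affine
maps. Halving the precision together with the length is also taken from [1];
the same device appears in scaled remainder trees [9] and in radix
conversion [10]. Trying a comparison on an interval, and turning to more
exact data only if this fails, is the principle of lazy arithmetic [11].
What we add is the bound of one such failure per recursive call, which gives
the worst-case estimate.

Section 2 explains the idea on an example. Encoding is treated in Section 3
and decoding in Section 4.

\section{The Main Idea}

Take $S=\{0,1,2\}^n$. Decoding the rank $y$ means finding the ternary digits
of $z=y/3^n$. It is natural to find the first half of the digits from a
shortened value of $z$, remove them, and find the second half from a
shortened value of the remainder. Then most of the work is done with short
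numbers.

The obstacle is a near tie. The words $02\ldots2$ and $10\ldots0$ have ranks
$3^{n-1}-1$ and $3^{n-1}$, which differ only in the last binary digit. So
the leading digits of $y$ do not determine even the first letter. In
particular, for $02\ldots2$ and large $n$, any upper bound for $z$ with a
bounded number of digits is at least $1/3$, while any lower bound is less
than $1/3$. The test (27) in the arXiv version of [1] then accepts both $0$
and $1$.

We let a call that cannot decide a comparison ask its caller, which holds a
more precise value and may ask its own caller in turn. This is cheap for the
following reason. A call that decodes $k$ ternary digits compares its number
only with fractions whose denominators are at most $3^k$. Distinct fractions
of this kind are at least $3^{-2k}$ apart. If the call knows its number more
precisely than that, then at most one of them is in doubt. So every call
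asks at most one question, and a call with two subcalls has at most two to
answer. Nothing here requires the denominators to be known in advance, and
the argument applies to any $S$.

\section{Fast Ranking (or Encoding)}

Let $A=\{0,\ldots,m-1\}$, where $m\ge2$, let $n\ge2$, and let $S\subset A^n$
be nonempty. Write $N(u)$ for the number of words of $S$ with prefix $u$.
For a proper prefix $u$ of a word of $S$, possibly empty, and for $a\in A$
put
$$
P(a/u)=\frac{N(ua)}{N(u)},\qquad q(a/u)=\sum_{a'<a}P(a'/u).
$$
The code $\alpha^c(x)$ of $x=x_1\ldots x_n\in S$ is, as in [1,2], the number
of words of $S$ that precede $x$.

Fix $x$. Among the words of $S$ with prefix $x_1\ldots x_t$, let $z_t$ be
the proportion that precede $x$. Then
$$
0\le z_t<1,\qquad z_0=\alpha^c(x)/|S|,\qquad z_n=0 .
$$
Put $u=x_1\ldots x_{t-1}$. Sorting the words with prefix $u$ by their next
letter gives
\begin{equation}\label{step}
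z_{t-1}=f_t(z_t),\qquad\mbox{where}\quad f_t(z)=q(x_t/u)+P(x_t/u)\,z .
\end{equation}
Let $F_{s,t}=f_{s+1}\circ\cdots\circ f_t$, with $F_{s,s}$ the identity. This
is an increasing affine map of $[0,1]$ into itself, and
\begin{equation}\label{block}
z_s=F_{s,t}(z_t).
\end{equation}

We store a map $z\mapsto(l+wz)/d$ as the triple of integers $(l,w,d)$,
without cancelling common factors. The identity is $(0,1,1)$. For $f_t$ we
take $d$ to be the product of the two denominators in (\ref{step}).
Composition is given by
\begin{equation}\label{comp}
(l,w,d)\circ(l',w',d')=(ld'+wl',\;ww',\;dd').
\end{equation}

The encoder computes $F_{0,n}$ recursively: it splits a block of $k>1$
letters into blocks of $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ letters,
treats them from left to right, and combines the results by (\ref{comp}). If
$F_{0,n}=(l,w,d)$, it outputs $l/w$.

For example, let $S$ consist of the $56$ binary words of length $8$ with
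three ones, and let $x=01000101$, as in [1]. Then $f_1,\ldots,f_8$ are
$$
(0,5,8),\ (4,3,7),\ (0,4,6),\ (0,3,5),\ (0,2,4),\ (1,2,3),\ (0,1,2),\
(0,1,1).
$$
We get $F_{0,4}=(600,180,1680)$, $F_{4,8}=(4,4,24)$ and
$F_{0,8}=(15120,720,40320)$. The rank is $15120/720=21$.

We now define the parameters. A program for $S$ receives the letters of a
word in order. Having received a prefix $u$, it returns on request the
fractions $P(a/u)$ and $q(a/u)$ for a letter $a$. Let $M$ be the memory
occupied by this program, $T$ the largest time it spends at one position of
the word, and $Q$ the largest denominator it returns. The encoder makes one
request per position. The decoder will make at most $\lceil\log m\rceil+1$,
and for $m=2$ one is enough, because $P(0/u)$ determines all the fractions.
Put
$$
\hat Q=\max\{m,Q\},\qquad b=\lceil\log\hat Q\rceil,\qquad B=2^{2b}.
$$
By (\ref{comp}), and since $F_{s,t}$ maps $[0,1]$ into itself, its triple
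satisfies
\begin{equation}\label{size}
0\le l\le d,\qquad 1\le w\le d\le B^{t-s}.
\end{equation}

Time is counted in bit operations. Logarithms are binary, and in estimates a
logarithm smaller than $1$ is replaced by $1$. We use the standard fact
that integers of $O(L)$ bits can be multiplied, and divided with remainder,
in time $O(\mu(L))$ and memory $O(L)$, where $\mu(L)=L\log L\log\log L$; see
[6,7].

\medskip
{\bf Theorem 1.} {\it Let $S\subset A^n$ be given by a program with
parameters $T,M,Q$ as above. Then

i) the encoder outputs $\alpha^c(x)$, and $\alpha^c$ is a bijection of $S$
onto $\{0,\ldots,|S|-1\}$;

ii) its time per letter is
$$
T+O\bigl(\log n\,\log\hat Q\,\log(n\log\hat Q)\,\log\log(n\log\hat Q)\bigr);
$$

iii) its memory is $M+O(n\log\hat Q)$ bits.}

\medskip
Proof. The slope $w/d$ of $F_{0,n}$ is the product of the numbers
$N(x_1\ldots x_t)/N(x_1\ldots x_{t-1})$, which is $1/|S|$. By (\ref{block}),
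$l/d=F_{0,n}(0)=\alpha^c(x)/|S|$. Hence $l/w=\alpha^c(x)$. The rank is a
bijection by its definition.

By (\ref{size}), a call on $k$ letters uses time $O(\mu(kb))$ and memory
$O(kb)$, apart from its subcalls and the program. The calls at one depth
have total length at most $n$, and $\mu(L)/L$ is nondecreasing, so together
they take time $O(\mu(nb))$. There are $O(\log n)$ depths. With the final
division, the total time is $nT+O(\mu(nb)\log n)$, which gives ii). The
calls in progress at any moment have lengths at most
$n,\lceil n/2\rceil,\lceil n/4\rceil,\ldots,1$, with sum $O(n)$. This gives
iii). $\square$

\section{Fast Decoding}

The decoder is given $y=\alpha^c(x)$ and, as in [1], the number $|S|$. Thus
it knows $z_0=y/|S|$. Suppose that $u=x_1\ldots x_s$ has been found. By
(\ref{step}),
$$
q(x_{s+1}/u)\le z_s<q(x_{s+1}/u)+P(x_{s+1}/u),
$$
and therefore
\begin{equation}\label{letter}
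x_{s+1}=\max\{a\in A:\ q(a/u)\le z_s\}.
\end{equation}
So a binary search finds the next letter from at most $\lceil\log m\rceil$
comparisons with $z_s$.

Put $R=2B^2$. A {\it $k$-estimate} of $z\in[0,1)$ is an integer $Y$ such
that
$$
Y\le R^kz<Y+2 .
$$
It has $O(kb)$ bits. A {\it $k$-question} about $z$ is a question ``is
$c\le z$?'', where $c\in[0,1]$ is given as a fraction with denominator at
most $B^k$.

\medskip
{\bf Lemma 1.} {\it Given a $k$-estimate $Y$ of $z$, one can answer any
sequence of $k$-questions about $z$, as they arrive, with outside help for
at most one of them. This takes time $O(\mu(kb))$ per question and memory
$O(kb)$.}

\medskip
Proof. If $R^kc\le Y$ the answer is yes, and if $R^kc\ge Y+2$ it is no. The
remaining values of $c$ lie in an open interval of length
$2R^{-k}\le B^{-2k}$. Distinct fractions with denominators at most $B^k$
differ by at least $B^{-2k}$, so these values are all equal. Ask for help
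the first time, and remember the answer. $\square$

\medskip
{\bf Lemma 2.} {\it Let $1\le j<k$, $0\le r-s\le k-j$ and $G=F_{s,r}$.

a) If $Y$ is a $k$-estimate of $z_s$, then
$\lfloor R^jG^{-1}(Y/R^k)\rfloor$ is a $j$-estimate of $z_r$.

b) A $j$-question ``is $c\le z_r$?'' has the same answer as ``is
$G(c)\le z_s$?'', which is a $k$-question.}

\medskip
Proof. Let $G=(l,w,d)$. By (\ref{block}) and (\ref{size}), the map
$G^{-1}(v)=(dv-l)/w$ sends $z_s$ to $z_r$ and has positive slope at most
$B^{k-j}$. Hence
$$
0\le R^jz_r-R^jG^{-1}(Y/R^k)<2(B/R)^{k-j}\le1 .
$$
Rounding down adds less than $1$ to this difference, which proves a). For
b), note that $G$ is increasing, $G(z_r)=z_s$, and $G(c)\in[0,1]$ has
denominator at most $d\cdot B^j\le B^k$. $\square$

\medskip
We now define a procedure $D(s,k,Y)$. It is called when $x_1\ldots x_s$ are
known and $Y$ is a $k$-estimate of $z_s$. Its task is to output the next $k$
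letters and return the triple of $F_{s,s+k}$. It answers all $k$-questions
about $z_s$ by Lemma 1, with its caller as the outside help.

\begin{itemize}
\item If $k=1$, find $x_{s+1}$ by binary search in (\ref{letter}), output
it, and return $f_{s+1}$.
\item If $k>1$, start with $r=s$ and $G=(0,1,1)$. For
$j=\lfloor k/2\rfloor$ and then for $j=\lceil k/2\rceil$, call
$$
D\bigl(r,\;j,\;\lfloor R^jG^{-1}(Y/R^k)\rfloor\bigr).
$$
If this subcall asks whether $c\le z_r$, give it the answer to ``is
$G(c)\le z_s$?''. When it returns a map $H$, replace $G$ by $G\circ H$ and
$r$ by $r+j$. After both subcalls, return $G$.
\end{itemize}
The decoder $\alpha^d$ calls $D(0,n,\lfloor R^ny/|S|\rfloor)$. If this call
asks a question, the decoder answers it by comparing $c$ with $y/|S|$
exactly.

In the example of Section 3 we have $y=21$, and $z_0,\ldots,z_5$ are
$3/8$, $3/5$, $1/15$, $1/10$, $1/6$, $1/3$. At the sixth letter there is a
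tie, since $q(1/01000)=1/3$. The call for this letter cannot decide whether
$1/3\le z_5$. The question passes through the calls for letters 5--6 and
5--8 in the form $1/6\le z_4$. It reaches the top call as
$F_{0,4}(1/6)=3/8\le z_0$. The answer yes is handed back, and $x_6=1$.

\medskip
{\bf Theorem 2.} {\it Let $S\subset A^n$ be given by a program with
parameters $T,M,Q$ as in Section 3, where $T$ covers the at most
$\lceil\log m\rceil+1$ requests made at one position. Then

i) $\alpha^d(\alpha^c(x))=x$ for every $x\in S$;

ii) the time of the decoder per letter is
$$
T+O\bigl(\log\hat Q\,\log n\,\log(n\hat Q)\,\log\log(n\hat Q)\bigr);
$$

iii) its memory is $M+O(n\log\hat Q)$ bits.}

\medskip
Proof. We show by induction on $k$ that, if its caller answers correctly,
$D(s,k,Y)$ performs its task and asks at most one question, which is a
$k$-question about $z_s$. For $k=1$ the comparisons in (\ref{letter}) are
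$1$-questions, so Lemma 1 applies. Let $k>1$. At each of the two subcalls we
have $G=F_{s,r}$ and $r-s\le k-j$. By Lemma 2 the subcall receives a valid
estimate, and its question, if any, becomes an equivalent $k$-question about
$z_s$. By Lemma 1 these questions are answered correctly and at most one of
them goes to the caller. By induction the subcalls find the right letters
and maps. This completes the induction and proves i).

Charge each call with its own arithmetic, including the work on the
questions it receives. A call with $k>1$ forms two estimates and two
compositions and receives at most two questions. This is a bounded number of
operations on $O(kb)$-bit integers. The initial estimate and the last
possible comparison involve $O(nb)$-bit integers, since $|S|\le m^n$. So the
count in the proof of Theorem 1 applies unchanged. It gives iii), and it
gives the time bound of Theorem 1 for everything except the binary searches.
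That bound is within ii).

A binary search makes at most $b$ comparisons, each with $O(1)$
multiplications of $O(b)$-bit integers, and so takes time
$O(b^2\log b\log\log b)$. This is within ii) whenever $\hat Q\le2^{2^n}$,
because then $\log\log b=O(\log n)$. For still larger $\hat Q$, do these
multiplications in time $O(b\log b)$ by the theorem of Harvey and van der
Hoeven [8].\footnote{The memory remains linear. One level of the method of
[6] reduces a $b$-bit product, in time $O(b\log b)$ and memory $O(b)$, to
$O(\sqrt b)$ products of $O(\sqrt b)$-bit integers. Apply [8] to these one
at a time.} The search then takes time $O(b^2\log b)$, which is within ii).
$\square$

\medskip
{\bf Remark.} This remark concerns the meaning of $T$ and is not used above.
If the program returns only $P$, each $q$ can be formed from fewer than $m$
values of $P$, and its denominator is at most the $m$-th power of their
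largest denominator. For fixed $m$ this affects only constant factors. For
growing $m$, however, $T$ cannot be taken to be the time for a single value
of $P$. The following two examples, with $n=2$ and denominators below $2m$,
show this for every method that learns about $S$ only from $|S|$ and from
requests.

First let $m$ be even and $S=\{a0:a\in A\}\cup\{a1:a\in E\}$, where
$E\subset A$ and $|E|=m/2$. A value of $P$ reveals at most whether one
letter lies in $E$. The word $a0$ with $a=m/2$ has rank
$m/2+|E\cap[0,m/2)|$. Thus an encoder without $q$ needs $\Omega(m)$ requests
in the worst case.

Next let $S=\{a0:a\in A\}\cup\{ea:a\in A\}$ for an unknown letter $e$. The
word of rank $m-1$ begins with $e$, and each request for $P$ and $q$ has at
most three possible answers as $e$ varies. Thus a decoder needs
$\Omega(\log m)$ requests in the worst case, even when $q$ is available.

\begin{center}
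{\Large\bf References}
\end{center}

\begin{enumerate}
\item {\it Ryabko B.Ya.} Fast enumeration of combinatorial objects.
Discrete Math. Appl., v.~8, no.~2, pp.~163--182, 1998. We refer to the
version arXiv:cs/0601069, 2006.

\item {\it Cover T.M.} Enumerative source encoding. IEEE Trans. Inform.
Theory, v.~19, pp.~73--77, 1973.

\item {\it Medvedeva Yu.S., Ryabko B.Ya.} Fast enumeration algorithm for
words with given constraints on run lengths of ones. Probl. Inform.
Transmission, v.~46, no.~4, pp.~390--399, 2010.

\item {\it Medvedeva Yu.S.} Fast enumeration of words generated by Dyck
grammars. Math. Notes, v.~96, pp.~68--83, 2014.

\item {\it Ryabko B.} Arithmetic coding as a tool for accelerating
constrained codes. arXiv:2612.50020.

\item {\it Sch\"onhage A., Strassen V.} Schnelle Multiplikation gro\ss er
Zahlen. Computing, v.~7, pp.~281--292, 1971.

\item {\it Brent R.P., Zimmermann P.} Modern Computer Arithmetic. Cambridge
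University Press, 2010.

\item {\it Harvey D., van der Hoeven J.} Integer multiplication in time
$O(n\log n)$. Ann. of Math., v.~193, pp.~563--617, 2021.

\item {\it Bernstein D.J.} Scaled remainder trees. Manuscript, 2004.

\item {\it Bouvier C., Zimmermann P.} Division-free binary-to-decimal
conversion. IEEE Trans. Computers, v.~63, pp.~1895--1901, 2014.

\item {\it Michelucci D., Moreau J.-M.} Lazy arithmetic. IEEE Trans.
Computers, v.~46, pp.~961--975, 1997.
\end{enumerate}

\end{document}
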